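# GLOBAL CONVERGENCE OF THE SHRINKING DIMER DYNAMICS ON HOMOGENEOUS WELLS AT A RESONANT ROTATION RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the shrinking dimer dynamics (SDD) of Zhang and Du for energies $E(x)=\frac12\|x\|^2-G(x)$, where $G$ is homogeneous of degree $p+1\ge3$ and has a compact gradient. The SDD is posed in the inner product of the quadratic part, and the dimer shrinks exponentially. We show that translation and rotation are in resonance when their relaxation constants satisfy $\mu_2=p\mu_1$. If the critical points are nondegenerate, a radially oriented and sufficiently short dimer then converges to an index-1 saddle from an open dense subset of $\{G>0\}$, and every index-1 saddle is reached from points arbitrarily close to the minimum. No other ratio has this property: for each one, we construct a planar well on which an open set of such trajectories blows up. For subcritical Lane–Emden and Schrödinger energies on bounded domains, we prove convergence of short resonant dimers to the set of positive solutions from every point of an explicit unbounded set of data with superharmonic orientation. This last result needs neither nondegeneracy nor a radial orientation.

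**Key words.** saddle point search, shrinking dimer dynamics, gentlest ascent dynamics, global convergence, semilinear elliptic equations

**AMS subject classifications.** 37N30, 65P40, 35J61, 58E05

## 1. Introduction.

Transition states of chemical reactions, critical nuclei, and ground states of focusing field equations are index-1 saddle points of an energy. Among the surface walking methods used to compute them are the dimer method [8] and the gentlest ascent dynamics (GAD) [4]. Zhang and Du [21] formulated the dimer method as a dynamic system, the shrinking dimer dynamics (SDD), and identified its linearly stable equilibria with the nondegenerate index-1 saddles. They proved global convergence for one quadratic energy and asked for classes of energies on which it can be assured.

The question is delicate because the energy is not a Lyapunov function. Levitt and Ortner [13] constructed robust nonconvergent oscillations of the GAD. They also proved convergence on a compact component of a sublevel set of $\|\nabla E\|$, provided that the Hessian has index 1 throughout, the rotation is fast, and the initial orientation is nearly optimal. Other results give explicit neighborhoods of a saddle [18] or treat critical manifolds locally [15]. Su et al. [20] obtain nonlocal connecting orbits by modifying the dynamics so that it starts as a gradient flow. These results do not say whether the unmodified SDD, started near a minimum, leaves the convex region and finds a transition state.

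In this paper, we answer that question for *homogeneous wells*
$$E(x)=\tfrac12\|x\|^2-G(x),\qquad G(sx)=s^{p+1}G(x)\quad(s>0).\tag{1.1}$$
These are the model energies of mountain pass theory. They include the Lane–Emden and nonlinear Schrödinger functionals, and the cubic energy that describes nucleation near the spinodal [2], to which the shrinking dimer is applied in [12]. They may have infinitely many critical points, and the index of their Hessian may range from zero to arbitrarily large values.

The equations of the SDD are left unchanged. We choose only the inner product, which is the one in (1.1), and the ratio of the relaxation constants. Linear stability holds for every ratio, but the global theory singles out $\mu_2/\mu_1=p$. At this ratio and at zero dimer length, the position and the rescaled orientation solve the same linear equation, up to a multiple of the orientation. This yields an invariant manifold, a conservation law and, for elliptic energies, a maximum principle.

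On the invariant manifold, the direction of $x$ follows the gradient flow of $G$ on the unit sphere. That reduced problem is classical. It goes back to Nehari [16] and underlies the methods of Petviashvili [17] and of Li and Zhou [14]. What is new, to our knowledge, is that the SDD contains this flow, that the ratio is necessary, and that the dynamics can be controlled far from the invariant manifold.

In section 2, we derive the resonance. Assuming nondegeneracy, we prove convergence to index-1 saddles for generic positions in $\{G>0\}$, nearly radial orientations and short dimers, both for the SDD and for its modified Euler scheme with small steps. In section 3, we show that this fails, for some well, at every other ratio. In section 4, we treat elliptic energies from an explicit set of nonradial data. Section 5 states what remains open.

## 2. The SDD on homogeneous wells.

### 2.1. Formulation.

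Let $\mathcal H$ be a separable Hilbert space, possibly finite-dimensional. All gradients and projections refer to its inner product. In the notation of [21], we take $\mathcal L=\mathcal H$; for elliptic energies, this amounts to preconditioning by the linear part (cf. [6]). We assume throughout:

**(A)** $E$ has the form (1.1) with $p\ge2$ and $G\in C^2$. The gradient $N=\nabla G$ maps bounded sets to relatively compact sets, and $N'$ is Lipschitz on bounded sets.

Put $M=N'/p$ and $\gamma=(p+1)G$. The operators $M(x)$ are compact and self-adjoint, and Euler's identity gives
$$M(x)x=N(x),\qquad \langle N(x),x\rangle=\gamma(x).\tag{2.1}$$
A critical point $x^*\ne0$ is thus an eigenvector of its own Hessian, with eigenvalue $1-p$. The origin is the only local minimum.

Fix $\alpha\in[1,2]$. A dimer with center $x$, unit orientation $v$ and length $l$ has endpoints $x_1=x+(\alpha-1)lv$ and $x_2=x+(\alpha-2)lv$. Let $F_i=-\nabla E(x_i)$, $F_\alpha=(2-\alpha)F_1+(\alpha-1)F_2$, $\mathcal P_v=I-vv^T$ and $\mathcal Q_v=I-2vv^T$. The SDD with exponential shrinking is
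$$\mu_1\dot x=\mathcal Q_vF_\alpha,\qquad \mu_2\dot v=\mathcal P_v(F_1-F_2)/l,\qquad \mu_3\dot l=-l,\tag{2.2}$$
with $\mu_i>0$ and initial data $(x_0,v_0,l_0)$. We rescale time so that $\mu_1=1$, and set $k=p\mu_1/\mu_2$ and
$$N_l=(2-\alpha)N(x_1)+(\alpha-1)N(x_2),\qquad M_l=\int_{\alpha-2}^{\alpha-1}M(x+slv)\,ds.$$
Then (2.2) becomes
$$\dot x=N_l-x-2av,\qquad \dot v=k(M_lv-\rho v),\qquad l=l_0e^{-t/\mu_3},\tag{2.3}$$
where $a=\langle N_l-x,v\rangle$ and $\rho=\langle M_lv,v\rangle$. The vector field is locally Lipschitz in $(x,v,l)$, including at $l=0$, where it is that of the GAD.

We also consider the modified Euler scheme of [21]. It takes an explicit Euler step in $x$, normalizes $v+\Delta t\,(F_1-F_2)/(\mu_2l)$ to obtain the new orientation, and divides $l$ by $1+\Delta t/\mu_3$.

### 2.2. A resonance between translation and rotation.

**LEMMA 2.1.** *Let $k=1$, $r=\langle x,v\rangle$ and $r_0=r(0)>0$. Define $h$, $z$ and $B$ by*
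$$\dot h=h(1-\rho),\quad h(0)=r_0,\qquad z=v/h,\qquad B=N_l-M_lx.$$
*Then*
$$\dot z=(M_l-I)z,\qquad \dot x=(M_l-I)x+B-2av,\qquad \frac{d}{dt}\frac rh=-\langle B,z\rangle.\tag{2.4}$$
*If $l_0=0$, then $B=0$ and $\langle x,z\rangle=r/h$ is conserved. If also $x_0=r_0v_0$, then $x=rv$ throughout, and*
$$\dot v=r^{p-1}\mathcal P_vN(v),\qquad \dot r=r\bigl(1-r^{p-1}\gamma(v)\bigr).\tag{2.5}$$

*Proof.* The first two equations in (2.4) restate (2.3). Since $\langle\dot x,v\rangle=-a$ and $M_l$ is self-adjoint,
$$\dot r=-a+\langle M_lx,v\rangle-\rho r=r(1-\rho)-\langle B,v\rangle,$$
which gives the third. For $l=0$, (2.1) gives $B=0$. Finally, if $(r,v)$ solves (2.5), then $(rv,v)$ solves (2.3) with $l=0$, and uniqueness applies. ∎

Homogeneity is forced by this invariance. For a general energy in dimension at least two, radial dimers of zero length stay radial exactly when $\nabla^2E(x)x-(\mu_2/\mu_1)\nabla E(x)$ is parallel to $x$. Integrating along rays shows that $E$ is then a function of $\|x\|$ plus a homogeneous function of degree $1+\mu_2/\mu_1$.

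### 2.3. Global convergence to index-1 saddle points.

We first record a nonlinear form of the local stability results in [21].

**LEMMA 2.2.** *Let $k=1$, let $x^*$ be a nondegenerate index-1 saddle, and let $v^*=x^*/\|x^*\|$. There is a neighborhood of $(x^*,v^*,0)$ from which the SDD, and the modified Euler scheme for all small $\Delta t$, converge exponentially to $(x^*,v^*,0)$.*

*Proof.* The Hessian $H=I-N'(x^*)$ satisfies $Hv^*=(1-p)v^*$ and is uniformly positive on $v^{*\perp}$. Hence $\mathcal Q_{v^*}H$ is uniformly positive. With $\beta=\langle v,v^*\rangle\ge1/2$, we also have
$$\langle v-v^*,\mathcal P_vHv\rangle=\beta\bigl(\langle Hv,v\rangle+p-1\bigr)\ge\beta(1-\beta^2)\ge\tfrac38\|v-v^*\|^2.$$
Thus, for small $X=\|x-x^*\|$, $Y=\|v-v^*\|$ and $l$,
$$\tfrac{d}{dt}X^2\le-cX^2+CX(X^2+XY+l^2),\qquad \tfrac{d}{dt}Y^2\le-cY^2+CY(X+l).$$
For a small fixed $\epsilon$, the function $L=X^2+\epsilon Y^2+l^2$ therefore satisfies $\dot L\le-c'L$ near the equilibrium.

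The vector field is $O(\sqrt L)$ there, and a step of the scheme differs from an explicit Euler step by $O(\Delta t^2\sqrt L)$. Each step thus multiplies $L$ by at most $1-c'\Delta t+C\Delta t^2$. ∎

**THEOREM 2.3.** *Assume (A), let all critical points of $E$ be nondegenerate, and let $\mu_2=p\mu_1$. There is an open dense cone $\mathcal O\subset\{G>0\}$, of full measure in $\{G>0\}$ if $\dim\mathcal H<\infty$, with the following properties.*

1. *For each compact $\mathcal K\subset\mathcal O$ there is $\epsilon>0$ such that, whenever*
$$x_0\in\mathcal K,\qquad \bigl\|v_0-x_0/\|x_0\|\bigr\|\le\epsilon,\qquad 0\le l_0\le\epsilon,$$
*the SDD has a global solution which converges exponentially to $(x^*,x^*/\|x^*\|,0)$. The limit $x^*$ is an index-1 saddle and depends only on the ray through $x_0$.*
2. *For these data, the modified Euler scheme with $\Delta t\le\epsilon$ converges to the same limit.*
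3. *Every index-1 saddle of $E$ is the limit for all $x_0$ in a nonempty open cone, and hence for initial positions arbitrarily close to the minimum.*

*Proof.* First, let $l_0=0$, $x_0=r_0v_0$ and $\gamma_0=\gamma(v_0)>0$. By (2.5),
$$\tfrac{d}{dt}\gamma(v)=(p+1)r^{p-1}\|\mathcal P_vN(v)\|^2\ge0.$$
So $\gamma(v)$ stays between $\gamma_0$ and its finite supremum on the unit sphere. The equation for $r$ then keeps $r$ in a compact subinterval of $(0,\infty)$, and the solution is global.

In the time $\tau=\int r^{p-1}dt$, the orientation solves
$$v'=N(v)-\gamma(v)v.\tag{2.6}$$
Variation of constants, the bound $\gamma(v)\ge\gamma_0$ and the compactness of $N$ show that the orbit is relatively compact. Its limit set is therefore a connected set of equilibria.

The equilibria $v^*$ of (2.6) with $\gamma(v^*)>0$ correspond bijectively to the nonzero critical points $x^*=\gamma(v^*)^{-1/(p-1)}v^*$ of $E$. The linearization of (2.6) on $v^{*\perp}$ is $-\gamma(v^*)\nabla^2E(x^*)$. These equilibria are thus hyperbolic, isolated and at most countably many, and the unstable dimension of $v^*$ is the index of $x^*$ minus one. It follows that $v\to v^*$ for some $v^*$, and then $r\to\|x^*\|$ by (2.5).

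If $x^*$ has index at least 2, the stable manifold theorem [9] places the points attracted to $v^*$ in a countable union of $C^1$ submanifolds of positive codimension. The union of all these sets is meager, and is null in finite dimensions. Its complement in $\{\|v\|=1,\ \gamma(v)>0\}$ is the union of the open basins of the remaining equilibria. We let $\mathcal O$ be the cone over this complement. It is dense by Baire's theorem.

For $x_0\in\mathcal O$, the solution just described enters the neighborhood in Lemma 2.2 in finite time. By continuous dependence, so do the solutions with nearby $(x_0,v_0)$ and small $l_0$. So do their modified Euler approximations for small $\Delta t$, because the scheme is consistent and the field is locally Lipschitz. A finite cover of $\mathcal K$ proves the first two assertions. The third holds because the basin of each index-1 saddle contains a neighborhood of its own direction $v^*$. ∎

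## 3. Necessity of the resonance: A two-dimensional example.

One might expect faster rotation to be at least as reliable as the resonant rate. We now show that both faster and slower rotation can fail.

**THEOREM 3.1.** *Let $p\ge2$ and $\mu_2\ne p\mu_1$. There exist*

1. *an energy on $\mathbb R^2$ satisfying (A), with nondegenerate critical points and $G>0$ away from the origin;*
2. *a nonempty open set $\mathcal U\subset\mathbb R^2$ and a number $\epsilon>0$,*

*such that every solution with $x_0\in\mathcal U$, $v_0=x_0/\|x_0\|$ and $0\le l_0\le\epsilon$ blows up in finite time.*

*Thus the conclusion of Theorem 2.3 holds for all nondegenerate wells of degree $p+1$ if and only if $\mu_2=p\mu_1$.*

*Proof.* Let $(R,\theta)$ be the polar coordinates of $x$, and let $\theta-\delta$ be the angle of $v$. Write $G=R^{p+1}g(\theta)/(p+1)$, and put $q=g_\theta/(p+1)$ and $m=(g+q_\theta)/p$. In the polar frame,
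$$N=R^p\binom gq,\qquad M=R^{p-1}\begin{pmatrix}g&q\\q&m\end{pmatrix},\qquad \mathcal Q_v=\begin{pmatrix}-\cos2\delta&\sin2\delta\\ \sin2\delta&\cos2\delta\end{pmatrix}.$$
With $\sigma=R^{1-p}$ and $dt=\sigma\,d\tau$, the SDD at $l=0$ becomes
$$\begin{cases}\sigma'=(p-1)\sigma\,[(g-\sigma)\cos2\delta-q\sin2\delta],\\ \theta'=(g-\sigma)\sin2\delta+q\cos2\delta,\\ \delta'=(1-k)q\cos2\delta+[g-\sigma+k(m-g)/2]\sin2\delta.\end{cases}\tag{3.1}$$
We construct a sink at $R=\infty$ where the dimer is tangential. We then use the term $(1-k)q\cos2\delta$ to steer a radial dimer into its basin.

*Step 1: A sink at infinity.* Take $g=g_0=1+p(p+1)\theta^2/2$ near $\theta=0$. Then $(\sigma,\theta,\delta)=(0,0,\pm\pi/2)$ are equilibria. The eigenvalue transverse to the invariant plane $\sigma=0$ is $1-p$. Within this plane, the linearization in $(\theta,\delta\mp\pi/2)$ is
$$\begin{pmatrix}-p&-2\\(k-1)p&-2-k/p\end{pmatrix}.$$
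Let $b=2/(p|k-1|)$. Since $(bp(k-1)-2)^2<8bp$, the form $\theta^2+b(\delta\mp\pi/2)^2$ is a strict local Lyapunov function. So both equilibria are sinks.

Fix a small $\theta_1>0$ with $g_0(\theta_1)<2$, and put $q_1=p\theta_1$. The solution from $(0,\theta_1,\pm\pi/2)$ has $\theta'(0)=-q_1<0$, satisfies $|\theta|<\theta_1$ for $\tau>0$, and tends to the sink. By continuous dependence, this starting point has a neighborhood $\mathcal N_\pm$ such that every solution starting in $\mathcal N_\pm\cap\{\theta<\theta_1\}$ stays in $-2\theta_1<\theta<\theta_1$ and tends to the sink.

Choose $\eta_0\in(0,\pi/4)$ so small that $2\tan2\eta_0<q_1$ and that $\mathcal N_\pm$ contains all points $(\sigma,\theta_1,\delta)$ with $0\le\sigma\le\eta_0$ and $|\delta\mp\pi/2|\le\eta_0$.

*Step 2: A small misalignment.* Start from $(\eta_0/2,\theta_0,0)$ with $\theta_0$ slightly less than $\theta_1$. Initially, $\theta'$ is close to $q_1$ and $\delta'$ is close to $(1-k)q_1\ne0$. So the solution reaches $\theta=\theta_1$ with $\sigma=\sigma_1\in(0,\eta_0)$ and $\delta=\delta_1\ne0$. Moreover, $\delta_1\to0$ as $\theta_0\to\theta_1$.

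*Step 3: Amplification.* Let $W$ be smooth, with $W=0$ on $(-\infty,0]$, $W''>0$ on $(0,\infty)$ and $W'(\infty)=\infty$. Replace $g_0$ by
$$g=g_0+(p+1)\Lambda^{-1}W(\xi),\qquad \xi=\Lambda(\theta-\theta_1).$$
This changes nothing for $\theta\le\theta_1$. In the time $s=\Lambda\tau$, the system for $(\sigma,\xi,\delta)$ converges locally uniformly, as $\Lambda\to\infty$, to
$$\sigma_s=0,\qquad \xi_s=c\sin2\delta+q\cos2\delta,\qquad \delta_s=\frac{W''(\xi)}{2\mu}\sin2\delta.\tag{3.2}$$
Here $\mu=p/k$, $q=q_1+W'(\xi)$, and $c=g_0(\theta_1)-\sigma$.

Consider the solution of (3.2) from $(\sigma_1,0,\delta_1)$, where $\eta_1=|\delta_1|<\eta_0$. Then $0<c<2$, so the solution enters $\xi>0$. While it is there, $\eta=|\delta|$ increases strictly and stays below $\pi/2$. Also $dq/d\eta=2\mu(\pm c+q\cot2\eta)$, where the sign is that of $\delta_1$. Hence
$$q(\eta)=(\sin2\eta)^\mu\Bigl[\frac{q_1}{(\sin2\eta_1)^\mu}\pm2\mu c\int_{\eta_1}^\eta\frac{du}{(\sin2u)^\mu}\Bigr].$$
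The right side tends to zero as $\eta\to\pi/2$. It therefore returns to $q_1$ at a first value $\eta_2\in(\eta_1,\pi/2)$.

This value is not in $(\eta_1,\eta_0]$, since there $q=q_1$ implies $dq/d\eta>0$. For small $\eta_1$ it is not in $[\eta_0,\pi/2-\eta_0]$ either. Indeed, on that interval the integral is $o(\eta_1^{-\mu})$, so $q\to\infty$ uniformly as $\eta_1\to0$. We fix $\theta_0$ so that $\eta_2>\pi/2-\eta_0$. Then $\xi_s<0$ at $(\xi,\eta)=(0,\eta_2)$.

The solution reaches this point in finite time. Otherwise $\eta$ would converge, and so would $q$ and $\xi$. The limit would be an equilibrium of (3.2), which forces $\xi=0$ and $\eta=\eta_2$, a contradiction.

By continuous dependence, for a large fixed $\Lambda$ the solution of (3.1) enters $\mathcal N_\pm\cap\{\theta<\theta_1\}$ and so tends to the sink. Its whole orbit lies in $|\theta|<2\theta_1$, where the only critical point of $g$ is a nondegenerate minimum. We extend $g$ from this interval to a smooth positive Morse function on the circle. The resulting energy satisfies (A) and has nondegenerate critical points.

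*Step 4: Positive length.* Add the variable $\lambda=l/R$. By homogeneity, the SDD is a smooth autonomous system in $(\sigma,\theta,\delta,\lambda)$ near $\lambda=0$, with $\lambda'=-\lambda(R'/R+\sigma/\mu_3)$. The new eigenvalue at the sink is $-1$, so its basin is open in the extended space. This gives $\mathcal U$ and $\epsilon$. In the basin, $\sigma$ decays exponentially in $\tau$, so $R\to\infty$ at the finite time $\int_0^\infty\sigma\,d\tau$. ∎

## 4. Semilinear elliptic energies in infinite-dimensional space.

Theorem 2.3 requires a nearly radial orientation. For elliptic energies, (2.4) also gives a maximum principle, which controls orientations that are far from radial.

### 4.1. Setting.

Let $\Omega$ be a smooth bounded domain in $\mathbb R^n$ with Dirichlet or Neumann conditions, or a flat torus. Let $A=-\Delta+c_A$, where the constant $c_A$ is nonnegative in the Dirichlet case and positive otherwise. A constant anisotropy as in [21] can be removed by a linear change of coordinates.

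Let $\mathcal H$ be the corresponding $H^1$ space with $\langle u_1,u_2\rangle=\int u_1Au_2$, and let
$$E(x)=\frac12\|x\|^2-\frac1{p+1}\int_\Omega|x|^{p+1},\qquad p\ge2,\quad (n-2)p<n+2.\tag{4.1}$$
With $K=A^{-1}$, we have $N(x)=K(|x|^{p-1}x)$ and $M(x)u=K(|x|^{p-1}u)$. Assumption (A) follows from Hölder's inequality and Rellich's theorem.

Put $w=K1$. We use two standard facts.

**(K1)** There is $c_0>0$ such that $Kf\ge c_0w\int fw$ for $0\le f\in L^\infty$.

**(K2)** $K:L^q\to L^{q'}$ is bounded if $1<q\le q'\le\infty$ and $1/q-1/q'<2/n$.

For Neumann and periodic conditions, (K1) says that the Green function has a positive lower bound. For Dirichlet conditions, it is the quantitative Hopf lemma; see [1, Lemma 3.2] and the heat kernel bounds in [3, Chapter 4].

Define
$$S=\max_{\|u\|=1}\int|u|^{p+1},\qquad R_*=S^{-1/(p-1)}.$$
Thus $R_*$ is the norm of the mountain pass solution. Suprema and infima over $\Omega$ are essential ones, and $\operatorname{osc}=\sup-\inf$. We consider initial data with
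$$\|v_0\|=1,\qquad 0\le Av_0\in L^\infty,\qquad x_0\in\mathcal H,\qquad x_0/v_0\in L^\infty,\qquad r_0=\langle x_0,v_0\rangle>0.\tag{4.2}$$

### 4.2. Convergence from an explicit set of initial data.

**THEOREM 4.1.** *Let $E$ be given by (4.1), and let $\mu_2=p\mu_1$. Suppose that (4.2) holds and that*
$$\operatorname{osc}\frac{x_0}{v_0}<\begin{cases}R_*-r_0,& r_0\le R_*/2,\\ R_*^2/(4r_0),& r_0\ge R_*/2.\end{cases}\tag{4.3}$$
*Then there is $l_*>0$, depending on the data, such that for $0\le l_0\le l_*$:*

1. *the solution of the SDD is global, and $\operatorname{osc}(x/v)$ and $\|v-x/\|x\|\|$ decay exponentially;*
2. *$x(t)$ approaches, in $\mathcal H$, a compact connected set of positive solutions of $Ax=x^p$;*
3. *$x(t)$ converges to a single positive solution if $p$ is an integer or if the positive solutions are isolated.*

Among the data (4.2), condition (4.3) admits $x_0=r_0v_0$ for every $r_0>0$. It also admits every $x_0$ with $\sup|x_0/v_0|<R_*/3$, including sign-changing ones. Degenerate solutions, such as the translates of a nucleus on a torus, are allowed.

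*Proof.* Let $\mathcal X=\{u\in\mathcal H:u/w\in L^\infty\}$, with norm $\|u\|+\|u/w\|_\infty$. Since $K:L^\infty\to\mathcal X$ is bounded, (2.3) is a locally Lipschitz system in $\mathcal X\times\mathcal X$. By (K1), $v_0/w$ is bounded above and below by positive constants, so $x_0,v_0\in\mathcal X$.

We have $M_lu=K(bu)$, where $b=\int_{\alpha-2}^{\alpha-1}|x+slv|^{p-1}ds\ge0$. By (2.4),
$$z(t)=e^{-t}z(0)+\int_0^te^{s-t}K(bz)(s)\,ds.\tag{4.4}$$
Iterating this linear equation gives $z(t)\ge e^{-t}z(0)>0$ and $Az\ge0$. Hence $vAv$ is a probability density on $\Omega$. Set
$$\varphi=x/v,\qquad \omega=\operatorname{osc}\varphi,\qquad D=h\omega=\operatorname{osc}(x/z).$$
Since $r=\int\varphi\,vAv$, we have $|\varphi-r|\le\omega$.

Write $b=d\,v^{p-1}$, where $d=\int_{\alpha-2}^{\alpha-1}|\varphi+sl|^{p-1}ds$. By homogeneity in $(\varphi,l)$,
$$c_p(|\varphi|+l)^{p-1}\le d\le(|\varphi|+l)^{p-1}.$$
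Both $AN_l$ and $bx$ differ from $|x|^{p-1}x$ by at most a constant times $l(|\varphi|+l)^{p-1}v^p$. Therefore
$$\rho=\int bv^2,\qquad B=K(bv\eta)\quad\text{with}\quad|\eta|\le C_pl.\tag{4.5}$$

Let $h_-=\min(r_0,R_*/2)$. Condition (4.3) says that $h_-+D(0)/h_-<R_*$. Choose $\epsilon\in(0,1/2)$ such that, with $\bar D=D(0)+\epsilon$,
$$(1+\epsilon)h_-+\bar D/h_-+\epsilon<R_*.$$
Let $l_0\le\epsilon$, and let $[0,T)$ be the maximal interval on which the solution exists in $\mathcal X\times\mathcal X$ and
$$|r/h-1|<\epsilon,\qquad D<\bar D.\tag{4.6}$$
Below, constants may depend on the data but not on $T$ or $l_0$.

*Step 1: A lower bound for $h$.* By (4.5) and the definition of $R_*$,
$$\rho\le\bigl((r+\omega+l)/R_*\bigr)^{p-1}.$$
This is less than 1 whenever $h=h_-$, so $\dot h>0$ there. Hence $h\ge h_-$, $\omega\le C$ and $|\varphi|+l\le Ch$.

Since $\rho/h=1/h+\frac d{dt}(1/h)$, integration by parts gives $\int_0^Tl\rho/h\,dt\le Cl_0$. The last equation of (2.4) and (4.5) then yield
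$$|r/h-1|\le Cl_0.\tag{4.7}$$

Next, let $y=x-rv$. Then $y\perp v$, and $\dot y-(M_l-I)y-B$ is a multiple of $v$. Therefore
$$\tfrac12\tfrac d{dt}\|y\|^2\le-\|y\|^2+\rho\omega^2+C_pl\rho\omega.\tag{4.8}$$
It follows that $Y=\|y\|^2-\bar D^2/h^2$ satisfies $\dot Y\le-2Y+Cl\rho/h$. Hence $\|y\|\le C$.

*Step 2: An upper bound for $h$.* Let $h_1>r_0$. We first claim that
$$\gamma(v(t))\ge c(h_1)>0\quad\text{whenever }h(t)\le h_1.\tag{4.9}$$
Let $t_0$ be the last time in $[0,t]$ at which $\rho\ge1/2$, or $t_0=0$ if there is none. Between $t_0$ and $t$ we have $\dot h\ge h/2$ and, pointwise, $\dot v\ge-v/2$. So $h(t_0)\le h_1$ and $v(t)\ge(h_-/h_1)v(t_0)$. Either $t_0=0$, or $1/2\le\rho(t_0)\le(Ch_1)^{p-1}\gamma(v(t_0))$. This proves (4.9).

We now construct an approximate Lyapunov function in the region $h\ge h_1$, for large $h_1$. In this region $\varphi\ge r/2\ge l$, so $x>0$. Define
$$R=\|x\|,\qquad u=x/R,\qquad U=R^{p-1}\gamma(u),\qquad \xi=N(x)/R-Uu.$$
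Note that $\xi\perp u$. Write $v=\beta u+v^\perp$, where $\beta=r/R$ and $v^\perp\perp u$.

We have $\|v^\perp\|=\|y\|/R$ and $v^\perp=(R/\varphi-\beta)u$. By Step 1, there is a number $\epsilon_1=C/h_1$, with $C$ independent of $h_1$, such that $\|v^\perp\|\le\epsilon_1$ and $|v^\perp|\le\epsilon_1u$. The quantity $j=\langle\xi,v^\perp\rangle=R^{p-1}\int u^pv^\perp$ therefore satisfies
$$|j|\le\epsilon_1\min(\|\xi\|,U).$$

Also, $|A(N_l-N(x))|\le C_p(l/r)x^p$. Since $K$ preserves positivity and $\|Kf\|^2=\int fKf$, we get $\|N_l-N(x)\|\le\epsilon_1l\|N(x)\|$ after enlarging $C$. Thus
$$\dot x/R=(U-1)u+\xi-2\bigl(\beta(U-1)+j\bigr)v+\zeta,\qquad\|\zeta\|\le\epsilon_1l(U+\|\xi\|).$$
Taking inner products with $u$ and with $\xi$ gives
$$\tfrac d{dt}\log R=-(U-1)(1-2\|v^\perp\|^2)-2\beta j+\langle\zeta,u\rangle,$$
$$\tfrac d{dt}\log\gamma(u)=\frac{p+1}U\Bigl(\|\xi\|^2-2\beta(U-1)j-2j^2+\langle\xi,\zeta\rangle\Bigr).$$

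Put $J_1=\|\xi\|^2/U$ and $J_2=(U-1)^2/(U+1)$. The error terms satisfy
$$\frac{j^2}U\le\epsilon_1^2J_1,\qquad \frac{|U-1||j|}U\le3\epsilon_1(J_1+J_2),\qquad \|\zeta\|\Bigl(1+\frac{\|\xi\|}U\Bigr)\le6\epsilon_1l(J_1+J_2+1).$$
For the second bound, use $|j|\le\epsilon_1\|\xi\|$ if $U\ge1/2$, and $|j|\le\epsilon_1U$ otherwise. For the third, use $(U+\|\xi\|)^2/U\le2U+2J_1$ and $U\le J_2+3$.

Now let
$$V=\log\frac{U^{1/2}+U^{-1/2}}{\gamma(u)},\qquad \chi=\frac{U-1}{2(U+1)}.$$
Since $|\chi|\le1/2$, $|\chi|\le|U-1|/U$ and $l\le1$,
$$\dot V=(p-1)\chi\tfrac d{dt}\log R-(1-\chi)\tfrac d{dt}\log\gamma(u)\le-\tfrac12(J_1+J_2)+C_p\epsilon_1(J_1+J_2+l).$$
We fix $h_1$ so large that $\dot V\le l$ in the region $h\ge h_1$.

Every excursion into this region starts with $h=h_1$. At that time $R$ is comparable to $h_1$, and (4.9) bounds $\gamma(u)$ from below, so $V\le C$. Hence $V\le C+\mu_3$ throughout the excursion. Since $\gamma(u)\ge2e^{-V}$ and $U^{1/2}\le Se^V$, the quantity $R^{p-1}=U/\gamma(u)$ is bounded there. As $h\le2r\le2R$, we conclude that $h\le C$ on $[0,T)$.

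*Step 3: Pointwise bounds for $v$.* Now $|\varphi|+l\le C$, so (4.4) gives
$$v(t)\le Cv_0+C\int_0^te^{s-t}K(v(s)^p)\,ds.$$
By (K2), a uniform $L^q$ bound on $v$ with $q\ge p+1$ improves to a uniform $L^{q'}$ bound whenever $1/q'>p/q-2/n$. We start from $q=p+1$. Because $2/n>(p-1)/(p+1)$, finitely many steps give an $L^\infty$ bound. One more step gives $v\le Cw$.

By (K1), it follows that
$$K(bvf)\ge cw\int bv^2f\qquad(0\le f\in L^\infty).$$
In particular, $K(bz)\ge cw\rho/h$. For $0<c'\le c$, the function $Z=z-c'w/h$ therefore satisfies $\dot Z\ge-Z$. Choosing $c'$ so that $Z(0)\ge0$ gives $v\ge c'w$. We conclude that, for some $\kappa>0$,
$$m:=\frac{K(bv)}v\le C,\qquad \frac{K(bvf)}v\ge\kappa\int bv^2f\quad(0\le f\in L^\infty).\tag{4.10}$$

*Step 4: Contraction of the oscillation.* We use the classical argument by which a positive kernel contracts oscillations (cf. [10]). By (2.4), the ratio $\psi=x/z$ solves, in $L^\infty$,
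$$\dot\psi=\frac{K(bv\psi)}v-m\psi+\frac{hK(bv\eta)}v-2ah.\tag{4.11}$$
The reflection contributes only the last term, which is constant on $\Omega$.

Let $\psi_+=\sup\psi$ and $\psi_-=\inf\psi$. Applying (4.10) to $f=\psi_+-\psi$ and to $f=\psi-\psi_-$ gives
$$\dot\psi+2ah\le m(\psi_+-\psi)-\kappa\int bv^2(\psi_+-\psi)+Cl,$$
$$\dot\psi+2ah\ge-m(\psi-\psi_-)+\kappa\int bv^2(\psi-\psi_-)-Cl.$$
Since $m$ is bounded, $\psi+sm(\psi_+-\psi)\le\psi_+$ for small $s>0$, and similarly for $\psi_-$. The upper right derivative of $D=\psi_+-\psi_-$ therefore satisfies
$$\dot D\le-\kappa\rho D+Cl.\tag{4.12}$$

In particular, $D\le D(0)+Cl_0$. Together with (4.7), this shows that (4.6) holds with a uniform margin when $l_0$ is small. The solution is bounded in $\mathcal X\times\mathcal X$, so $T=\infty$.

Moreover, $\int_s^t\rho=t-s-\log(h(t)/h(s))\ge t-s-C$. By (4.12) and (4.8), there is $\lambda>0$ with $\omega+\|y\|+l\le Ce^{-\lambda t}$. This proves the first assertion.

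*Step 5: Convergence.* We now have $d=r^{p-1}+O(e^{-\lambda t})$ uniformly on $\Omega$. So both equations in (2.5) hold up to errors $O(e^{-\lambda t})$, and
$$\tfrac d{dt}\gamma(v)=(p+1)r^{p-1}\|\mathcal P_vN(v)\|^2+O(e^{-\lambda t}).\tag{4.13}$$
Thus $\gamma(v)$ has a limit $\gamma_\infty$, which is positive because $v\ge c'w$. The function $\|\mathcal P_vN(v)\|$ is square integrable and Lipschitz in $t$, so it tends to zero. The equation for $r$ gives $r\to\gamma_\infty^{-1/(p-1)}$. Hence $\nabla E(x)\to0$.

The orbit is relatively compact in $\mathcal H$, by (4.4) and the compactness of $K:L^\infty\to\mathcal H$. Its limit points are bounded below by a positive multiple of $w$. This proves the second assertion, and also the third in the case of isolated solutions.

Finally, let $p$ be an integer. We use the Łojasiewicz–Simon inequality [7, 19]: if a function on a Hilbert space is analytic near a critical point and has a Fredholm Hessian there, then nearby its gradient dominates a power $\nu\in[1/2,1)$ of its deviation from the critical value.

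This applies to $u\mapsto\int u^{p+1}/\|u\|^{p+1}$ at each limit point of $v$, since the Hessian there is a nonzero multiple of the identity plus a compact operator. By compactness of the limit set, for some $\nu\in[1/2,1)$ and all large $t$,
$$|\gamma(v)-\gamma_\infty|^\nu\le C\|\mathcal P_vN(v)\|.$$
We absorb the errors as is usual for perturbed gradient systems [11]. Put
$$L=\gamma_\infty-\gamma(v)+C_1e^{-\lambda t},\qquad f=\|\mathcal P_vN(v)\|+e^{-\lambda t/2}.$$
For large $C_1$, (4.13) gives $-\dot L\ge cf^2$. So $L$ decreases to zero, and $L^\nu\le Cf$ for large $t$. Hence $-\frac d{dt}L^{1-\nu}\ge cf$, and $f$ is integrable. Since $\|\dot v\|\le Cf$, the orientation converges, and so does $x$. ∎

### 4.3. Two consequences.

At zero length, the proof identifies the only way in which the search can fail for the data (4.2), with no restriction on their size.

**COROLLARY 4.2.** *Let $E$ be given by (4.1), let $\mu_2=p\mu_1$ and $l_0=0$, and assume (4.2). The three conclusions of Theorem 4.1 hold if and only if $\langle x,v\rangle$ stays bounded away from zero on the interval of existence.*

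*Proof.* Here $r=h>0$ and $\eta=0$. The function $m$ is bounded on compact time intervals, so the argument of Step 4 with $\kappa=0$ shows that $D$ is nonincreasing. Thus (4.6) holds automatically. Condition (4.3) was used only to bound $h$ from below, so the proof applies with $h_-=\inf r$. Conversely, the conclusions imply $\liminf_{t\to\infty}r>0$, and $r$ never vanishes. ∎

The limit in Theorem 4.1 need not have index 1, since any positive solution with its radial orientation is admissible initial data. Under nondegeneracy, such cases are exceptional.

Let $\mathcal Y=K(L^\infty)$, with norm $\|Au\|_\infty$. Let $\mathcal D$ be the set of data in $\mathcal Y\times\mathcal Y$ that satisfy (4.2), (4.3) and $\inf Av_0>0$. It is open relative to the constraint $\|v_0\|=1$.

**COROLLARY 4.3.** *In the setting of Theorem 4.1, suppose that all positive solutions are nondegenerate. For each pair $(x_0,v_0)$ in an open dense subset of $\mathcal D$, and all sufficiently small $l_0$, the SDD converges exponentially to an index-1 saddle.*

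*Proof.* First let $l_0=0$. Then (2.3) defines a local flow in $\mathcal Y\times\mathcal Y$. Each solution from $\mathcal D$ converges in $\mathcal H$ to one of countably many equilibria $(x^*,v^*)$.

Being bounded in $L^\infty$, the solution converges in every $L^q$ with $q<\infty$. By (4.4), (K2) and $\omega\to0$, it converges in $L^\infty$. Applying $A$ to (2.3), and using $\rho\to1$ and $a\to0$, gives convergence in $\mathcal Y$.

The vector field is $C^1$ near $(x^*,v^*)$, because $x^*\ge cw$. Its linearization is block triangular. The diagonal blocks are $-\mathcal Q_{v^*}\nabla^2E(x^*)$ and the restriction of $M(x^*)-I$ to $v^{*\perp}$, and each is $-I$ plus a compact operator.

The second block is stable, since the positive eigenfunction $x^*$ makes 1 the largest eigenvalue of $M(x^*)$, and a simple one. The first block is hyperbolic, and it has a positive eigenvalue if $x^*$ has index at least 2. The corresponding eigenfunctions lie in $\mathcal Y$ by (K2).

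By the stable manifold theorem, the data attracted to solutions of index at least 2 form a meager set. The remaining data are dense in $\mathcal D$ by Baire's theorem. Lemma 2.2 and continuous dependence show that they form an open set and that convergence persists for small $l_0$. ∎

For the Dirichlet Laplacian on a ball, the positive solution is unique [5]. In that case, every trajectory in Theorem 4.1 converges to the mountain pass solution.

## 5. Conclusion.

On nondegenerate homogeneous wells, the SDD with $\mu_2=p\mu_1$ and a short radial dimer finds an index-1 saddle from a generic position in $\{G>0\}$. It can reach every such saddle from arbitrarily near the minimum. No other ratio works for the whole class, so faster rotation is not always safer. For elliptic energies, the same resonance gives convergence to positive solutions from the explicit set (4.2)–(4.3).

Several restrictions remain. The admissible dimer length and time step depend on the data and are not given explicitly. The counterexample of section 3 depends on the ratio and starts far outside the well, so it does not exclude convergence at other ratios for a particular energy or from near the minimum. The quartic double-well energy computed in [21] is not homogeneous and is not covered. Extending the contraction estimate (4.12) to that energy is a natural next problem.
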